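\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Optimal Balanced Filtering under a Hard Disclosure Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to select a cohort that is balanced across $K$ sensitive groups, using a proxy that moves the posterior probability of each group by at most $\alpha$. Deng, Diana, Kearns and Roth learn such a proxy provided that every step of a greedy algorithm makes progress, and their proxy may exceed the budget $\alpha$ out of sample. We give a learner that needs no progress assumption and respects the budget \emph{exactly} on the population. Given a cost-sensitive classification oracle for a class of VC dimension $d$, it makes $\tilde O(K)$ oracle calls and comes within $\epsilon$ of the best balance that any mixture over the class attains at acceptance rate $\tau$. It uses
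\[
O\Big(\sqrt{\min\{K,1/\alpha\}}\cdot\frac{d\ln(1/\tau)+\ln(1/\delta)}{\tau\epsilon^2}\Big)
\]
samples to succeed with probability $1-\delta$, and we prove a lower bound that matches in all six parameters. The square-root factor is the price of a hard budget: it disappears if disclosure $\alpha+\epsilon$ is tolerated. We also treat decision trees when only an oracle for single splits is available, and show that some assumption is then unavoidable.
\end{abstract}

\section{Introduction}
An organization may want the people it selects to come from several sensitive groups in equal proportions, even though it cannot look at group membership when it selects them. Think of a medical study that has demographic information from a small pilot survey, but none for the much larger pool from which it recruits. A good predictor of group membership would solve the balancing problem, but only by exposing the information that was meant to be withheld.

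Deng, Diana, Kearns and Roth \cite{DDKR} formalized this tension. They call a classifier an \emph{$(\alpha,\beta)$ proxy} if its output shifts the probability of each group by at most $\alpha$, and if sampling according to its output can bring the group proportions within distance $\beta$ of uniform. Their main theorem says that a greedy decision tree becomes an $(\alpha,\beta)$ proxy in sample after $O(\gamma^{-1}\ln(2/\beta))$ splits, \emph{if} every split meets conditions that shrink the imbalance by a factor $1-\gamma$. Out of sample, a tree with $T$ splits and estimation error $\epsilon$ is guaranteed to be an $(\alpha+2\epsilon,\ \beta+K\sqrt T\epsilon)$ proxy. This leaves three questions. Can one find a good proxy whenever one exists? Can the promised disclosure level be kept on the population? How many labeled samples does that take?

We answer them by learning the acceptance probability directly and releasing only the accept/reject bit. This makes the problem convex. To protect the budget against sampling error, we \emph{dilute} the learned rule with a coin flip that ignores the features. Most of our work goes into determining exactly how much balance the protection must cost.

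\subsection{Related Work}
The closest work is \cite{DDKR}, and we know of no later improvement of its guarantees. Reductions from constrained learning to cost-sensitive classification are standard \cite{ABDLW}. Running a cutting-plane method on the dual and then mixing the oracle's answers goes back to \cite{GLS}. Narasimhan et al.\ \cite{NRTKNA} use this idea for constrained functions of a confusion matrix, with constraint violations that vanish as the sample grows; see also \cite{HWP}. Our optimization step is an instance of this technique, which we do not claim as new. Replacing a signal by the action it induces is the revelation principle of information design \cite{KG}. Xu and Zhao \cite{XZ} characterize privacy-constrained signals when the distribution is known.

Tightening an empirical constraint so that it holds on the population is familiar from Neyman--Pearson classification \cite{RT}. That exact feasibility can have a statistical price has been shown in other models, including constrained Markov decision processes \cite{VYS} and fair classification \cite{HZ}. Dilution itself resembles the noise that \cite{DDKR} add to their baselines. A direct use of these ideas, with one worst-case error bound for all groups, costs a factor $\min\{K,1/\alpha\}$ in samples. We show that the truth is its square root. Our deviation inequality is a vector-valued form of the relative bound of Li, Long and Srinivasan \cite{LLS}.

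\subsection{Limitations and Discussion}
We make three contributions. First, we give an oracle-efficient learner that is nearly optimal on every distribution and exactly $\alpha$-disclosive out of sample (Theorem~\ref{thm:main}). Second, we determine the minimax sample complexity up to constants, both with and without slack in the budget (Corollary~\ref{cor:minimax}). Third, in the decision tree setting of \cite{DDKR} we keep their bound on the number of rounds, make the oracle cost of a split logarithmic rather than polynomial in the accuracy, and remove both the loss in $\alpha$ and the factor $K\sqrt T$, paying only the price of the hard budget (Theorem~\ref{thm:tree}). The following caveats apply.
\begin{itemize}
\item \textbf{The benchmark is the class for which we have an oracle.} To compete unconditionally with deep trees, we need an oracle for such trees or for their leaves. Theorem~\ref{thm:oracle} shows that an oracle for single splits cannot do this efficiently, even at depth two. For this reason Theorem~\ref{thm:tree} retains a progress hypothesis.
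\item \textbf{Disclosure is controlled for the released bit.} Our proxies are randomized. The classifiers in the mixture, and the acceptance probability itself, may reveal more than $\alpha$. The same is true of the randomized splits in \cite{DDKR}.
\item \textbf{The results are theoretical.} We treat disjoint groups, do not optimize constants, and report no experiments.
\end{itemize}

\section{Model and Preliminaries}
Let $P$ be a distribution on pairs $(x,z)\in\X\times[K]$, where $K\ge2$, $x$ is a feature vector and $z$ is a sensitive group. Let $r_k=\Pr[z=k]$, let $U=(1/K,\dots,1/K)$, and let $e_1,\dots,e_K$ be the standard basis. The learner sees $n$ independent samples, with empirical distribution $\hat P$. A hat marks a quantity computed under $\hat P$, and a subscript $Q$ marks one computed under a distribution $Q$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and we make the usual measurability assumptions.

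\begin{definition}[Filter]
A \emph{filter} is a function $f:\X\to[0,1]$, read as an acceptance probability. Let $m(f)=\E[f(x)e_z]$. The \emph{yield} of $f$ is $y(f)=\E f(x)$, and its \emph{composition} is $p(f)=m(f)/y(f)$. Its \emph{disclosure} and \emph{imbalance} are
\[
\disc(f)=\|p(f)-r\|_\infty,\qquad \imb(f)=\|p(f)-U\|_2\le1 .
\]
\end{definition}

\begin{definition}[$(\alpha,\beta)$ Proxy \cite{DDKR}]
A \emph{proxy} is a possibly randomized map $g$ from $\X$ to a finite set. Its \emph{weights} are $w_j(x)=\Pr[g(x)=j]$, and its \emph{rows} are $a_j=p(w_j)$, for the values $j$ of positive mass $y(w_j)$. It is \emph{$\alpha$-disclosive} if $\|a_j-r\|_\infty\le\alpha$ for all $j$. It is an \emph{$(\alpha,\beta)$ proxy} if, in addition, the convex hull $C(A)$ of the rows is within Euclidean distance $\beta$ of $U$.
\end{definition}

Fix a class $\Ls\subseteq\{0,1\}^{\X}$ of VC dimension at most $d$, where $d\ge1$, and let $\F=\conv(\Ls\cup\{0,1\})$. The cost-sensitive classification oracle $CSC(\Ls)$ takes points $x_i$ and real costs $c_i$, and returns an $h\in\Ls$ minimizing $\sum_ic_ih(x_i)$.

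\begin{definition}[Optimal Imbalance]
For a budget $\alpha$ and a yield $\tau$, let
\begin{equation}\label{eq:program}
\beta^*=\beta^*(\alpha,\tau)=\inf\{\imb(f):\ f\in\F,\ y(f)=\tau,\ \disc(f)\le\alpha\}.
\end{equation}
\end{definition}
The constant filter $\tau$ is always feasible. Scaling a filter down preserves its composition, so asking for $y(f)\ge\tau$ gives the same value.

Throughout, $\alpha\in(0,1]$, $\tau\in(0,\frac14]$ and $\epsilon,\delta\in(0,\frac12]$. Our bounds involve
\begin{gather*}
\kappa=\min\{K,1/\alpha\},\qquad L=d\ln\tfrac1\tau+\ln\tfrac1\delta,\qquad \mu(\beta)=\min\{\kappa,\beta^{-2}\},\\
N(\beta)=\big(1+\beta\mu(\beta)\big)L+\frac{\mu(\beta)}{\kappa}\ln\kappa .
\end{gather*}
Here $\mu(0)=\kappa$. Since $\beta\mu(\beta)=\min\{\beta\kappa,1/\beta\}\le\sqrt\kappa$, we have $N(\beta)\le3\sqrt\kappa L$ for all $\beta$, while $N(0)=L+\ln\kappa$.

We use one result from convex optimization. It follows from the center of gravity method, and Vaidya's method achieves it with polynomial-time arithmetic.

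\begin{thm}[Cutting Planes; see {\cite[Sections 2.1 and 2.3]{Bubeck}}]\label{thm:cut}
Let $\psi$ be a concave function on $\R^{2K}$ with $|\psi|\le G$ on the product of two unit balls of $\R^K$, and let $0<\rho<G$. There is a deterministic method that receives the value and any supergradient of $\psi$ at $O(K\ln(KG/\rho))$ points of this product, one of which has value within $\rho$ of the maximum over the product.
\end{thm}

\section{Computing a Filter from a Proxy, and Back}
We first show that Program~\eqref{eq:program} captures the search for a proxy. For a filter $f$, let $g_f$ be the two-valued proxy with weights $f$ and $1-f$.

\begin{lemma}[Two Values Suffice]\label{lem:two}
\begin{enumerate}
\item[(a)] If $g$ is $\alpha$-disclosive and value $j$ is accepted with probability $\rho_j$, then the filter $\sum_j\rho_jw_j$, if it has positive yield, has composition in $C(A)$ and disclosure at most $\alpha$.
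\item[(b)] If $g$ is an $(\alpha,\beta)$ proxy with $w_j\in\F$ and $y(w_j)\ge\tau$ for all $j$, then $\beta^*\le\beta$.
\item[(c)] If $0<y(f)\le\frac12$, then $g_f$ is a $(\disc(f),\imb(f))$ proxy.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the composition is the average of the $a_j$ with weights proportional to $\rho_jy(w_j)$, and the $\ell_\infty$ ball around $r$ is convex. For (b), let $\sum_jq_ja_j$ be the point of $C(A)$ closest to $U$. The filter $\sum_jq_j\frac{\tau}{y(w_j)}w_j$ lies in $\F$, has yield $\tau$, and has that point as its composition. For (c), write $y=y(f)$. Then $r=yp(f)+(1-y)p(1-f)$, so $p(1-f)-r=-\frac{y}{1-y}(p(f)-r)$.
\end{proof}

Thus competing with $\beta^*$ means competing with all the proxies in part (b), however many values they take. The product $n\tau$ plays the role of the smallest leaf size in \cite{DDKR}. Next we bound the cost of lowering disclosure.

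\begin{lemma}[Dilution]\label{lem:dilute}
Suppose $\disc(f)\le\alpha$ and $\imb(f)\le\beta$. For $s\in[0,1]$, the filter $f^s=(1-s)f+s\,y(f)$ has the same yield as $f$, and
\[
\disc(f^s)\le(1-s)\alpha,\qquad \imb(f^s)\le\beta+2s\alpha\sqrt{\mu(\beta)} .
\]
\end{lemma}
\begin{proof}
Let $p=p(f)$. The composition of $f^s$ is $p'=p+s(r-p)$, which gives the first bound. Since $\|r-p\|_1\le2$, we have $\|r-p\|_2^2\le\min\{K\alpha^2,2\alpha\}\le2\alpha^2\kappa$. Hence $\imb(f^s)\le\beta+2s\alpha\sqrt\kappa$. Since $U$ is uniform, we also have
\[
\|p'-U\|_2^2-\|p-U\|_2^2=\langle p'-p,\,p'+p\rangle\le\|p'-p\|_\infty\|p'+p\|_1\le2s\alpha .
\]
Hence $\imb(f^s)\le\sqrt{\beta^2+2s\alpha}\le\beta+s\alpha/\beta$ when $\beta>0$.
\end{proof}

\section{Learning an Optimal $(\alpha,\beta)$ Proxy}
Our learner solves Program~\eqref{eq:program} on the sample and dilutes the solution. We treat the two steps in order, and then return to decision trees.

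\subsection{Solving the In-Sample Program}
Let $M=\{\hat m(f)/\tau:f\in\F\}$, which is a polytope. Let $B$ be the set of stochastic vectors $q$ with $\|q-\hat r\|_\infty\le\alpha$. A filter $f\in\F$ is feasible in sample exactly when $\hat m(f)/\tau\in B$. Given an accuracy $\xi\in(0,1]$, put $\rho=\xi/6$ and $\Lambda=4\sqrt K/(\alpha\rho)$, and define
\begin{align*}
W(q;u,w)&=\langle u,q-U\rangle+\Lambda\big(\langle w,q\rangle-\max_{a\in B}\langle w,a\rangle\big),\\
\Phi(q)&=\max_{\|u\|_2,\|w\|_2\le1}W(q;u,w)=\|q-U\|_2+\Lambda\dist(q,B),\\
\psi(u,w)&=\min_{q\in M}W(q;u,w).
\end{align*}
To evaluate $\psi$, call $CSC(\Ls)$ with costs $c_i=(u+\Lambda w)_{z_i}$ and compare its answer with the two constants. If $q$ is the minimizer, then any supergradient of $W(q;\cdot)$ at $(u,w)$ is a supergradient of $\psi$.

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE sample, $CSC(\Ls)$, $\alpha$, $\tau$, $\xi$
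\STATE Maximize $\psi$ to accuracy $\rho$ by Theorem~\ref{thm:cut}; let $\Ls'$ be the set of oracle answers
\STATE Find $f_0\in\conv(\Ls'\cup\{0,1\})$ minimizing $\Phi(\hat m(f_0)/\tau)$ to accuracy $\rho$
\RETURN $f=(1-\rho)f_0+c$, where $c=\tau-(1-\rho)\hat y(f_0)$
\end{algorithmic}
\caption{Finding the Best Filter in Sample}\label{alg:erm}
\end{algorithm}

\begin{thm}[In-Sample Optimality]\label{thm:erm}
Algorithm~\ref{alg:erm} makes $O(K\ln\frac{K}{\alpha\tau\xi})$ oracle calls. It returns an $f\in\F$ with $\hat y(f)=\tau$, $\disc_{\hat P}(f)\le\alpha$ and $\imb_{\hat P}(f)\le\hat\beta^*(\alpha,\tau)+\xi$. We may take $f$ to involve at most $K+1$ members of $\Ls$.
\end{thm}
\begin{proof}
We have $|W|\lesssim\Lambda/\tau$ for $q\in M$ and $u,w$ in the unit ball, which gives the number of calls. Define $M'$ and $\psi'$ as above, with $\Ls'$ in place of $\Ls$. Every value and supergradient that the method received is also valid for $\psi'$, so the same run is a run on $\psi'$. Therefore $\max\psi'\le\max\psi+\rho$. By the minimax theorem,
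\[
\min_{M'}\Phi=\max\psi'\le\max\psi+\rho=\min_M\Phi+\rho\le\hat\beta^*+\rho .
\]
So $q=\hat m(f_0)/\tau$ has $\Phi(q)\le\hat\beta^*+2\rho\le2$, and hence $\dist(q,B)\le\alpha\rho/(2\sqrt K)$. It follows that $t=\|q\|_1=\hat y(f_0)/\tau$ satisfies $|t-1|\le\alpha\rho/2$, and that $\|q-t\hat r\|_\infty\le(1+\rho)\alpha$.

Now $c=\tau(1-(1-\rho)t)$ lies in $[0,2\rho\tau]\subseteq[0,\rho]$. Thus $f\in\F$ and $\hat y(f)=\tau$. Moreover $\hat p(f)=(1-\rho)q+(c/\tau)\hat r$. Hence $\hat p(f)-\hat r=(1-\rho)(q-t\hat r)$, whose $\ell_\infty$ norm is at most $\alpha$. Also $\|\hat p(f)-q\|_2\le4\rho$, so the imbalance is at most $\hat\beta^*+6\rho$. The last claim is Carath\'eodory's theorem applied to $q\in M'$.
\end{proof}

For comparison, the splitting routine of \cite{DDKR} makes on the order of $K^2(m/\epsilon)^4$ calls to reach additive error $\epsilon$ on a leaf with $m$ points, and it meets the constraints only approximately.

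\subsection{Generalization with a Hard Budget}
The amount of dilution should match the largest sampling error in any one coordinate of the composition. That error is governed by the largest groups, which we can identify from the sample. For an absolute constant $C_1$, define
\begin{equation}\label{eq:s}
\begin{gathered}
\theta=\sqrt{\frac{L}{\tau n}},\qquad \zeta=\sqrt{\frac{L+\ln\kappa}{\tau n}},\qquad \hat b=\Big(\sum_{k:\ \hat r_k>9/\kappa}\hat r_k^2\Big)^{1/2},\\
\eta=C_1\Big(\theta\sqrt{\hat b}+\frac{\zeta}{\sqrt\kappa}\Big),\qquad s=\min\{1,\eta/\alpha\}.
\end{gathered}
\end{equation}
The next theorem moves filters from the sample to the population and back. Its proof is in Appendix~\ref{app}.

\begin{thm}[Generalization]\label{thm:gen}
There are absolute constants $C,C_1,C_2$ such that, if $n\ge CL/\tau$, the following holds with probability at least $1-\delta$. Let $(Q,Q')$ be either ordering of $P$ and $\hat P$, and let $f\in\F$ be any filter with $y_Q(f)\in[\tau/2,\tau]$.
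\begin{enumerate}
\item[(a)] $|\hat y(f)-y(f)|\le C_2\theta\tau$ and $\|\hat p(f)-p(f)\|_2+\|\hat r-r\|_2\le C_2\theta$.
\item[(b)] If $\disc_Q(f)\le\alpha$ and $\imb_Q(f)\le\beta$, then $f^s=(1-s)f+s\,y_Q(f)$ satisfies
\[
\disc_{Q'}(f^s)\le\alpha,\qquad \imb_{Q'}(f^s)\le\beta+E(\beta),\qquad\text{where } E(\beta)=2s\alpha\sqrt{\mu(\beta)}+C_2\theta .
\]
\item[(c)] Under the hypotheses of (b), $E(\beta)\lesssim\sqrt{N(\beta)/(\tau n)}$.
\end{enumerate}
\end{thm}

Part (a) has no dependence on $K$. It replaces the generalization theorem of \cite{DDKR}, whose error in imbalance carries the factor $K\sqrt T$.\footnote{The sample size in that theorem is written with the logarithm of the VC dimension of the proxy class. Its proof is a union bound, which requires the logarithm of the \emph{size} of the class in that place. Theorem~\ref{thm:lower} shows that learning needs a linear dependence on $d$, as well as the factor $\ln(1/\tau)$ in $L$.} Part (c) rests on two opposing effects. If $\beta$ is small, then no group is large, so every coordinate is estimated well and little dilution is needed. If $\beta$ is large, then dilution is cheap by Lemma~\ref{lem:dilute}. The worst case lies in between, at $\beta=\kappa^{-1/2}$.

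\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE sample, $CSC(\Ls)$, $d$, $\alpha$, $\tau$, $\delta$
\STATE Compute $\theta$ and $s$ by \eqref{eq:s}, and let $\tau'=(1-C_2\theta)\tau$
\STATE Let $f_1$ be the output of Algorithm~\ref{alg:erm} with budget $\alpha$, yield $\tau'$ and accuracy $\theta$
\RETURN $f=(1-s)f_1+s\tau'$ and the proxy $g_f$
\end{algorithmic}
\caption{Learning a Proxy with a Hard Budget}\label{alg:main}
\end{algorithm}

\begin{thm}[Learning an Optimal Proxy]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $P$ and every $n\ge CL/\tau$. Algorithm~\ref{alg:main} makes $O(K\ln(Kn/\alpha))$ calls to $CSC(\Ls)$. With probability at least $1-\delta$, the proxy $g_f$ is $\alpha$-disclosive on $P$, and for all $\beta\ge\beta^*$ and $\epsilon$ such that
\[
n\ \ge\ C\,\frac{N(\beta)}{\tau\epsilon^2},
\]
we have $\imb(f)\le\beta+\epsilon$ and $|y(f)-\tau|\le\epsilon\tau$. In particular, $3C\sqrt\kappa L/(\tau\epsilon^2)$ samples always give an $(\alpha,\beta^*+\epsilon)$ proxy.
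\end{thm}
\begin{proof}
Take $C$ large enough that $\theta\le1$ and $C_2\theta\le\frac14$. The number of calls follows from Theorem~\ref{thm:erm} and $1/(\tau\theta)\le n$. Work on the event of Theorem~\ref{thm:gen}. Let $\beta>\beta^*$, and let $f_*$ be feasible for \eqref{eq:program} with $\imb(f_*)\le\beta$.

Apply (b) to $f_*$ and (a) to $f_*^s$, both with $Q=P$. In sample, $f_*^s$ has yield at least $\tau'$, disclosure at most $\alpha$, and imbalance at most $\beta+E(\beta)$. By Theorem~\ref{thm:erm}, $f_1$ is feasible in sample and has imbalance at most $\beta+E(\beta)+\theta$.

Now apply (b) to $f_1$ with $Q=\hat P$. Because $E$ is nonincreasing, we get $\disc(f)\le\alpha$ and $\imb(f)\le\beta+2E(\beta)+\theta$. Part (c) for $f_*$ then gives
\[
\imb(f)-\beta\lesssim\sqrt{N(\beta)/(\tau n)} ,
\]
and by continuity this also holds at $\beta=\beta^*$. By (a), $|y(f)-\tau|\le2C_2\theta\tau$. In particular $0<y(f)\le\frac12$, so Lemma~\ref{lem:two}(c) applies.
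\end{proof}

The algorithm does not need to know $\beta^*$. When perfect balance is attainable, it needs only $O((L+\ln\kappa)/(\tau\epsilon^2))$ samples. Slack in the budget removes the dependence on $\kappa$ altogether.

\begin{cor}[Soft Budget]\label{cor:soft}
With $O(L/(\tau\epsilon^2))$ samples, Algorithm~\ref{alg:erm} with budget $\min\{1,\alpha+\epsilon/2\}$, yield $\tau'$ and accuracy $\theta$ gives, with probability at least $1-\delta$, an $(\alpha+\epsilon,\beta^*+\epsilon)$ proxy whose filter has yield at least $(1-\epsilon)\tau$.
\end{cor}
\begin{proof}
Choose $n$ so that $(2C_2+1)\theta\le\epsilon$. By Theorem~\ref{thm:gen}(a), every filter feasible for \eqref{eq:program} is, after scaling, feasible for the relaxed in-sample program, and its imbalance grows by at most $C_2\theta$. Apply Theorem~\ref{thm:erm}, and then apply Theorem~\ref{thm:gen}(a) and Lemma~\ref{lem:two}(c) to the output.
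\end{proof}

\subsection{Decision Tree Meta-Algorithm}
Let $\Hs$ be a class of splitting functions of VC dimension $d_\Hs$. At a constant-factor cost, we assume that it contains the constants and is closed under complement. As in \cite{DDKR}, a tree may use randomized splits $\tilde h\in\conv(\Hs)$. Splitting a leaf $V$ replaces its weight $w_V$ by $w_V\tilde h$ and $w_V(1-\tilde h)$.

Let $\Ts_T$ be the class of deterministic trees over $\Hs$ with at most $T$ splits and leaves labeled $0$ or $1$. By Sauer's lemma it induces at most $2^{O(T)}(en/d_\Hs)^{d_\Hs T}$ patterns on $n\ge d_\Hs$ points, so its VC dimension is $O(d_\Hs T\ln(T+1))$. Fixing all coins shows that a randomized tree with at most $T$ splits, with any acceptance probabilities, defines a filter in $\conv(\Ts_T)$. So Theorem~\ref{thm:gen} applies to every such tree, including those produced by the algorithm of \cite{DDKR}. Given $CSC(\Ts_T)$, Theorem~\ref{thm:main} competes with all of them.

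With only $CSC(\Hs)$, we grow the tree greedily. Let $\val(g)$ be the least in-sample imbalance of a filter $\sum_V\rho_Vw_V$ with $\rho_V\in[0,1]$, in-sample yield $\tau$, and in-sample disclosure at most $\alpha$. If in sample $g$ is $\alpha$-disclosive and its leaves have mass at least $\tau$, then the proof of Lemma~\ref{lem:two} gives $\val(g)=\dist(U,C(A))$. This is the quantity tracked in \cite{DDKR}. For a leaf $V$, let
\[
\Ls_V=\Big\{w_Vh+\sum_{V'\ne V}\rho_{V'}w_{V'}:\ h\in\Hs,\ \rho_{V'}\in\{0,1\}\Big\}.
\]
A linear cost is minimized over $\Ls_V$ by one call to $CSC(\Hs)$ and a sign check at each other leaf. The proof of Theorem~\ref{thm:erm} applies unchanged to this $[0,1]$-valued class.

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE sample, $CSC(\Hs)$, $d_\Hs$, $\alpha$, $\tau$, $\delta$, and $\beta,\gamma\in(0,1)$
\STATE Let $T=\lceil\ln(\beta/\sqrt2)/\ln(1-\gamma)\rceil$, let $g$ be a single leaf, and let $f\equiv\tau$
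\WHILE{$\imb_{\hat P}(f)>\beta$ and $g$ has fewer than $T$ splits}
\STATE For each leaf $V$, run Algorithm~\ref{alg:erm} on $\Ls_V$ with accuracy $\gamma\beta/4$
\STATE Let $f=w_V\tilde h+\sum_{V'\neq V}\rho_{V'}w_{V'}$ be the least imbalanced output, and split $V$ by $\tilde h$
\ENDWHILE
\RETURN the two-valued proxy of $(1-s)f+s\tau$, with $s$ from \eqref{eq:s} for $\Ls=\Ts_T$
\end{algorithmic}
\caption{Growing a Tree with an Oracle for Splits}\label{alg:tree}
\end{algorithm}

\begin{thm}[Learning a Tree Proxy]\label{thm:tree}
Algorithm~\ref{alg:tree} makes $O(T^2K\ln\frac{K}{\alpha\tau\gamma\beta})$ calls to $CSC(\Hs)$. Let $n\ge CN(\beta)/(\tau\epsilon^2)$, where $C$ is an absolute constant and $N$ is computed for $\Ls=\Ts_T$. Then with probability at least $1-\delta$ both of the following hold. The output is $\alpha$-disclosive on $P$. If in each round the current tree $g$ has some split $g'$ with $\val(g')\le(1-\gamma)\val(g)$, then the output is an $(\alpha,\beta+\epsilon)$ proxy on $P$.
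\end{thm}
\begin{proof}
Round $t$ runs Algorithm~\ref{alg:erm} on $t$ leaves, which gives the number of calls. Let $g_t$ be the tree after $t$ rounds, and let $\Delta_t$ be the in-sample imbalance of the current filter. Then $\Delta_0\le1$ and $\val(g_t)\le\Delta_t$. Since $\rho_1\tilde h+\rho_0(1-\tilde h)\in\conv(\Hs)$ for $\rho_0,\rho_1\in[0,1]$, every filter available after splitting $V$ lies in $\conv(\Ls_V)$. Under the progress hypothesis, Theorem~\ref{thm:erm} therefore gives $\Delta_{t+1}\le(1-\gamma)\Delta_t+\gamma\beta/4$. So the loop either stops early or reaches $\Delta_T\le\beta/\sqrt2+\beta/4<\beta$. With or without the hypothesis, the final $f$ lies in $\conv(\Ts_T)$ and is feasible in sample. Apply Theorem~\ref{thm:gen} with $Q=\hat P$, and then Lemma~\ref{lem:two}(c).
\end{proof}

As in \cite{DDKR}, the hypothesis concerns the trees met along the run. It asks only that a good split \emph{exist}. It imposes none of their geometric conditions, and it does not require the individual leaves to be $\alpha$-disclosive, since only the final bit is released.

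\section{Lower Bounds}
Say that a learner \emph{succeeds} on $P$ if it outputs a filter with $y(f)\ge\tau/2$, $\disc(f)\le\alpha$ and $\imb(f)\le\beta+\epsilon$. The filter need not belong to $\F$. By Lemma~\ref{lem:two}(a), this covers learners that output any $\alpha$-disclosive proxy together with acceptance probabilities. The two theorems of this section are proved in Appendix~\ref{app}.

\begin{thm}[Sample Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $d\ge1$, $\alpha\le\frac1{100}$, $\tau\le\frac1{200}$ and $\delta\le\frac18$, some class $\Ls$ of VC dimension $d$ has the following property. Suppose a learner uses $n$ samples and succeeds with probability at least $1-\delta$ on every $P$ with $\beta^*\le\beta$.
\begin{enumerate}
\item[(a)] If $K\ge4$, $\alpha\le\beta\le\frac1{100}$ and $\epsilon\le c\alpha\sqrt{\mu(\beta)}$, then $n\ge c\,\beta\mu(\beta)L/(\tau\epsilon^2)$.
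\item[(b)] If $K\ge2$, $\beta=\|(\frac23,\frac13,0,\dots,0)-U\|_2$ and $\epsilon\le c\alpha$, then $n\ge cL/(\tau\epsilon^2)$. This holds even if the learner's disclosure is unconstrained.
\end{enumerate}
Both bounds hold even for learners that know $r$ and the distribution of $x$.
\end{thm}

Part (a) matches Theorem~\ref{thm:main} for each $\beta$ with $\ln(e\kappa)/\kappa\le\beta\le\frac1{100}$, because $N(\beta)\le3\beta\mu(\beta)L$ in that range. Taking the worst $\beta$ settles the minimax problem.

\begin{cor}[Minimax Sample Complexity]\label{cor:minimax}
Let $K\ge2$, and let $d,\alpha,\tau,\delta$ be as above. In the worst case over $\Ls$ and $P$, the number of samples needed to reach imbalance $\beta^*+\epsilon$ and yield $\tau/2$ with probability $1-\delta$ is
\[
\Theta\Big(\frac{\sqrt\kappa\,L}{\tau\epsilon^2}\Big)\ \text{ with disclosure }\alpha,\qquad
\Theta\Big(\frac{L}{\tau\epsilon^2}\Big)\ \text{ with disclosure }\alpha+\epsilon .
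\]
The first holds for $\epsilon\le c\alpha\sqrt\kappa/2$ and the second for $\epsilon\le c\alpha$.
\end{cor}
\begin{proof}
The upper bounds are Theorem~\ref{thm:main} and Corollary~\ref{cor:soft}. For a hard budget and $K\ge4$, use Theorem~\ref{thm:lower}(a) with $\beta=\min\{\frac1{100},\kappa^{-1/2}\}\ge\alpha$. Then $\mu(\beta)=\kappa$ and $\beta\mu(\beta)\ge\sqrt\kappa/100$. For $K\le3$, and for a soft budget, use part (b).
\end{proof}

The range of $\epsilon$ for the hard budget cannot be extended by more than a constant factor. If $\epsilon\ge2\alpha\sqrt\kappa$, then Lemma~\ref{lem:dilute} with $s=1$ shows that the constant filter succeeds with no samples.

Our last result explains why Theorem~\ref{thm:tree} needs a hypothesis.

\begin{thm}[An Oracle for Splits Is Not Enough]\label{thm:oracle}
Fix $n,\ell\ge1$. Consider a learner that draws $n$ samples and accesses $\Hs$ only through at most $\ell$ calls to $CSC(\Hs)$. There are a finite domain, a class with $|\Hs|\le10\ell+4$, an oracle for it, and a distribution with $K=2$, such that:
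\begin{enumerate}
\item[(a)] some tree of depth two over $\Hs$ is a $(0.3,0)$ proxy whose leaves have mass at least $\frac15$;
\item[(b)] with probability at least $\frac12$, the learner's filter has yield below $\frac1{10}$ or imbalance above $\frac13$.
\end{enumerate}
\end{thm}

Since $d_\Hs\le\log_2|\Hs|$, competing with all trees of depth two takes $2^{\Omega(d_\Hs)}$ calls to $CSC(\Hs)$.

\subsection{Discussion and Future Work}
A disclosure budget can be honored exactly on the population, and in the worst case doing so multiplies the sample complexity by $\Theta(\sqrt{\min\{K,1/\alpha\}})$. The hardest populations are those that can be balanced nearly, but not quite. We have not shown that $N(\beta)$ is the right rate for each $\beta<\ln(e\kappa)/\kappa$. It also remains to find the optimal trade-off for deterministic proxies, where dilution is unavailable.

\appendix
\section{Omitted Proofs}\label{app}
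We write $Pc$ for the mean of a function $c$ under $P$.

\begin{lemma}[Relative Deviations of Vector Means]\label{lem:dev}
Let $\Cs$ be a class of $\{0,1\}$-valued functions on $\X\times[K]$ of VC dimension at most $d+2$, all of which vanish outside a set of probability at most $v$, where $v>0$. Let $\phi$ map $\X\times[K]$ into a Euclidean unit ball. Let $\delta'\in(0,1)$, and suppose that
\[
\vartheta:=\sqrt{\frac{d\ln(1/\tau)+\ln(1/\delta')}{n\tau v}}\le1 .
\]
Then with probability at least $1-\delta'$, every $c\in\conv(\Cs)$ satisfies $\|(\hat P-P)(c\phi)\|_2\le C_0\vartheta\,(Pc+\tau v)$, where $C_0\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
Add the zero function to $\Cs$. For $j\ge0$ let $\sigma_j=2^j\tau v$, let $\Cs_j=\{c\in\Cs:Pc\le\sigma_j\}$, and let $Z_j=\sup_{c\in\Cs_j}\|(\hat P-P)(c\phi)\|_2$. Fix $j$. Let $\hat\sigma=\sup_{c\in\Cs_j}\hat Pc$, and let $\hat v\ge\hat\sigma$ be the empirical mass of the supporting set.

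We first bound $\E Z_j$. For fixed Euclidean vectors $u_i$ and independent random signs $\varepsilon_i$, we have $\Pr[\|\sum_i\varepsilon_iu_i\|_2\ge t]\le2\exp(-t^2/(2\sum_i\|u_i\|_2^2))$ \cite{Pinelis}. So, given the sample, the real process $c\mapsto n^{-1/2}\|\sum_i\varepsilon_i(c\phi)(x_i,z_i)\|_2$ has sub-Gaussian increments in the $L_2(\hat P)$ metric. It vanishes at $c=0$.

Under any probability measure, a class of VC dimension $O(d)$ has $L_2$ metric entropy $O(d\ln(e/u^2))$ at scale $u\le1$ \cite{Haussler}. Apply this to $\hat P$ conditioned on the supporting set. The $L_2(\hat P)$ entropy of $\Cs_j$ at scale $u\le\sqrt{\hat v}$ is then $O(d\ln(e\hat v/u^2))$. Symmetrization and Dudley's entropy integral \cite{BLM} give
\[
\E Z_j\lesssim\sqrt{\frac dn}\ \E\int_0^{\sqrt{\hat\sigma}}\sqrt{\ln(e\hat v/u^2)}\,du\lesssim\sqrt{\frac dn}\ \E\sqrt{\hat\sigma\ln(e\hat v/\hat\sigma)} .
\]
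Since $\ln(et)\le t$, we have $\hat\sigma\ln(e\hat v/\hat\sigma)\le\hat\sigma\ln(1/\tau)+\tau\hat v$. By Jensen's inequality,
\[
\E Z_j\lesssim\vartheta\sqrt{\sigma_0(\E\hat\sigma+\sigma_0)} .
\]
The same bound with $\phi\equiv1$ shows that $\E\hat\sigma-\sigma_j\lesssim\sqrt{\sigma_j(\E\hat\sigma+\sigma_j)}$. Hence $\E\hat\sigma\lesssim\sigma_j$, and so $\E Z_j\lesssim\vartheta\sigma_j$.

Next, $Z_j$ is the supremum of $\hat P-P$ over the functions $c\langle u,\phi\rangle$ with $c\in\Cs_j$ and $\|u\|_2\le1$. These are bounded by $1$ and have second moment at most $\sigma_j$. Talagrand's inequality \cite[Chapter 12]{BLM} gives $Z_j\lesssim\E Z_j+\sqrt{\sigma_jt/n}+t/n$ with probability at least $1-e^{-t}$. Take $t=\ln(2^{j+1}/\delta')$, so that $t\le(j+1)n\vartheta^2\sigma_0\le n\vartheta^2\sigma_j$. By a union bound, with probability at least $1-\delta'$ we have $Z_j\lesssim\vartheta\sigma_j$ for all $j$.

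Each $c\in\Cs$ lies in some $\Cs_j$ with $\sigma_j\le2Pc+\tau v$, so the claim holds on $\Cs$. Its left side is convex in $c$ and its right side is affine, so it extends to $\conv(\Cs)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In Steps 1--3, implied constants do not depend on $C_1$.

\emph{Step 1: Euclidean errors.} The class $\Ls\cup\{0,1\}$ has VC dimension at most $d+2$. Apply Lemma~\ref{lem:dev} to it with $\phi=(e_z,1)/\sqrt2$, $v=1$ and $\delta'=\delta/2$. For all $f\in\F$,
\[
\|\hat m(f)-m(f)\|_2+|\hat y(f)-y(f)|\lesssim\theta\,(y(f)+\tau).
\]
Taking $f\equiv1$ gives $\|\hat r-r\|_2\lesssim\theta$. If $C$ is large and $y_Q(f)\in[\tau/2,\tau]$, then both yields of $f$ lie in $[\tau/4,2\tau]$. Part (a) now follows from $\|p(f)\|_2\le1$ and the identity
\begin{equation}\label{eq:identity}
\hat p(f)-p(f)=\frac{(\hat m(f)-m(f))-(\hat y(f)-y(f))\,p(f)}{\hat y(f)} .
\end{equation}
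Lemma~\ref{lem:dilute} under $Q$, followed by (a) for $f^s$, gives the imbalance bound in (b).

Call the parameters \emph{degenerate} if $C_1\zeta/\sqrt\kappa\ge\alpha$. In that case $s=1$, so $f^s$ is constant and the disclosure bound in (b) is trivial. In Steps 2 and 3 we assume the opposite. Since $\alpha\kappa\le1$, this gives $\kappa\zeta^2\le C_1^{-2}$.

\emph{Step 2: errors in single coordinates.} Let $v_k=\max\{r_k,2/\kappa\}$. Partition $[K]$ into blocks as follows. Each group with $r_k>1/\kappa$ is its own block. The other groups are packed greedily, and a block is closed once its mass exceeds $1/\kappa$. There are at most $\kappa+1\le2\kappa$ blocks. Within a block $S$, the number $v_k$ is constant and is at least $\Pr[z\in S]$.

Call $k$ \emph{heavy} if $r_k>12/\kappa$, and let $b^2=\sum_{k\text{ heavy}}r_k^2\le1$. Put $\pi_S=r_k^2/b^2$ if $S=\{k\}$ with $k$ heavy, and $\pi_S=1/(2\kappa)$ otherwise. Then $\sum_S\pi_S\le2$ and $\pi_S\ge1/(2\kappa^2)$. For $k\in S$ let
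\[
\vartheta_k^2=\frac{L+\ln(4/\pi_S)}{n\tau v_k}\lesssim\kappa\zeta^2\le C_1^{-2}.
\]
Take $C_1$ large enough that $C_0\vartheta_k\le\frac18$.

The class $\{h(x)\mathbf 1[z=k]:h\in\Ls\cup\{0,1\},\ k\in S\}$ has VC dimension at most $d+2$, because a shattered set must lie within one group. Apply Lemma~\ref{lem:dev} to it with $\phi\equiv1$, $v=v_k$ and $\delta'=\delta\pi_S/4$. Except with total probability $\delta/2$, for all $k$ and all $f\in\F$,
\begin{equation}\label{eq:coord}
|\hat m_k(f)-m_k(f)|\le C_0\vartheta_k\,(m_k(f)+\tau v_k).
\end{equation}
Taking $f\equiv1$ gives
\begin{equation}\label{eq:rates}
|\hat r_k-r_k|\le2C_0\vartheta_kv_k\le v_k/4 .
\end{equation}
So every heavy $k$ has $\hat r_k\ge\frac34r_k>9/\kappa$, and hence $b\le\frac43\hat b$.

If $k$ is not heavy, then $v_k\le12/\kappa$, and so $(\vartheta_kv_k)^2\lesssim\zeta^2/\kappa$. If $k$ is heavy, then $v_k=r_k\le b$, and so
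\[
n\tau(\vartheta_kv_k)^2=r_kL+2r_k\ln(2b/r_k)\le bL+4b .
\]
In both cases,
\begin{equation}\label{eq:small}
\vartheta_kv_k\lesssim\theta\sqrt{\hat b}+\zeta/\sqrt\kappa=\eta/C_1 .
\end{equation}

\emph{Step 3: disclosure.} Let $f$ be as in (b). If $s=1$ there is nothing to prove. Otherwise $\disc_Q(f^s)\le\alpha-\eta$ by Lemma~\ref{lem:dilute}. By \eqref{eq:rates} and $\alpha\le1/\kappa\le v_k/2$, coordinate $k$ of $m_Q(f^s)$ is at most $2\tau v_k$. It follows that $m_k(f^s)\lesssim\tau v_k$, where for $Q=\hat P$ we use \eqref{eq:coord} and $C_0\vartheta_k\le\frac18$. Thus $p_k(f^s)\lesssim v_k$. Now \eqref{eq:identity}, \eqref{eq:coord} and \eqref{eq:rates} give
\[
|\hat p_k(f^s)-p_k(f^s)|+|\hat r_k-r_k|\lesssim\vartheta_kv_k+\theta v_k\lesssim\vartheta_kv_k ,
\]
where the last step uses $\vartheta_k^2\ge\theta^2/v_k\ge\theta^2/2$. By \eqref{eq:small}, the left side is at most $\eta$ once $C_1$ is large enough. Hence $\disc_{Q'}(f^s)\le\alpha$, which completes (b).

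\emph{Step 4: the cost of dilution.} Fix $C_1$. We claim that
\begin{equation}\label{eq:cost}
s\alpha\lesssim\theta\sqrt\beta+\zeta/\sqrt\kappa .
\end{equation}
For degenerate parameters this is immediate. Otherwise, consider any $k$ with $\hat r_k>9/\kappa$. By \eqref{eq:rates}, $v_k\ge\frac45\hat r_k>2/\kappa$, so $r_k=v_k\ge\frac45\hat r_k$. For either choice of $Q$, coordinate $k$ of $p_Q(f)-U$ is therefore at least
\[
\tfrac45\hat r_k-\alpha-\tfrac1K\ \ge\ \tfrac45\hat r_k-\tfrac2\kappa\ \ge\ \tfrac12\hat r_k .
\]
Summing squares gives $\hat b\le2\beta$. Since $s\alpha\le\eta$, this proves \eqref{eq:cost}. Finally, with $\mu=\mu(\beta)\le\kappa$,
\[
E(\beta)^2\lesssim(1+\beta\mu)\theta^2+\frac\mu\kappa\zeta^2\lesssim\frac{N(\beta)}{\tau n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The family.} Let $R=\lfloor1/(2\tau)\rfloor\ge100$. The domain consists of the \emph{cells} $(i,j)\in[d]\times[R]$, each of mass $\tau/d$, and a point $x_0$ of mass $1-R\tau\ge\frac12$. For $J\in[R]^d$, call the cells $(i,J_i)$ \emph{hidden} and the other cells \emph{ordinary}. Let $h_J$ be the indicator of the hidden cells, which has yield $\tau$. The class $\Ls=\{h_J\}$ has VC dimension $d$.

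Under $P_J$, the law of $z$ is $p^\circ$ on hidden cells, $p^\circ-\omega u$ on ordinary cells, and $p^\bullet$ at $x_0$. These vectors are chosen below and do not depend on $J$. So neither $r$ nor the law of $x$ depends on $J$. Let $D$ be the larger of the two KL divergences between $p^\circ$ and $p^\circ-\omega u$. Say that a filter \emph{finds} $J$ if its yield is at least $\tau/2$ and at least three quarters of that yield comes from hidden cells.

\emph{Finding $J$ takes $n\gtrsim L/(\tau D)$ samples.} Suppose that under every $P_J$ the output finds $J$ with probability at least $1-\delta$. If $f$ finds $J$, then $y(f)\le4\tau/3$ and $\sum_if(i,J_i)\ge3d/8$. Fix $f$ with $y(f)\le4\tau/3$, and let $J$ be uniform. The sum then has independent terms in $[0,1]$ and mean at most $4d/(3R)$. By the Chernoff bound, $f$ finds $J$ with probability at most
\[
\big(32e/(9R)\big)^{3d/8}\le R^{-3d/16}.
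\]
Let $P_\emptyset$ be the distribution in which every cell is ordinary, so that $\mathrm{KL}(P_J\|P_\emptyset)\le\tau D$. Draw $J$ uniformly, and compare running the learner on $P_J$ with running it on $P_\emptyset$. In the second case the output is independent of $J$. The data processing inequality, applied to the event that the output finds $J$, gives
\[
n\tau D\ \ge\ (1-\delta)\tfrac{3}{16}\,d\ln R-\ln2 .
\]
Next take $J$ and $J'$ that differ in every coordinate. No filter finds both, and $\mathrm{KL}(P_J\|P_{J'})\le2\tau D$. By the Bretagnolle--Huber inequality \cite[Chapter 2]{Tsybakov}, the two error probabilities of any test between them sum to at least $\frac12e^{-2n\tau D}$. Hence
\[
2n\tau D\ \ge\ \ln\tfrac1{4\delta}\ \ge\ \tfrac13\ln\tfrac1\delta\ \ge\ \ln2 .
\]
The two bounds together give $n\tau D\gtrsim L$. It remains to choose the vectors so that $\beta^*\le\beta$, success implies finding $J$, and $D$ is small. For a filter $f$, let $\lambda_0$ and $\lambda_1$ be the fractions of its yield that come from $x_0$ and from ordinary cells.

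\emph{Part (b).} Take $p^\circ=(\frac23,\frac13,0,\dots,0)$, $u=e_2-e_1$, $\omega=12\epsilon\le\alpha$ and $p^\bullet=p^\circ-\omega u$. Then $h_J$ has disclosure at most $\omega$ and imbalance $\beta$. Any filter has composition $p^\circ-(\lambda_0+\lambda_1)\omega u$. Projecting onto the unit vector $(p^\circ-U)/\beta$ gives
\[
\imb(f)\ge\beta+\frac{(\lambda_0+\lambda_1)\omega}{3\beta}\ge\beta+4(\lambda_0+\lambda_1)\epsilon .
\]
So success forces $\lambda_0+\lambda_1\le\frac14$. Finally, $D\lesssim\epsilon^2$.

\emph{Part (a).} Here the ordinary cells will overshoot the budget in group $1$. The only remedy will be to accept $x_0$, which harms balance in many groups at once.

Let $\mu=\mu(\beta)$ and $m=\lceil\mu/100\rceil$. Either $m=1$ or $m\le\mu/50$. In both cases $2m+2\le K$, $\alpha m\le\frac1{50}$ and $\beta^2m\le\frac1{50}$. Let $\sigma$ be the uniform distribution on $S=\{m+2,\dots,K\}$, and note that $|S|\ge K/2\ge m+1$. Define
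\[
u=e_1-\sigma,\qquad u'=\sum_{k=2}^{m+1}e_k-m\sigma,\qquad w=u+\frac{u'}{\sqrt m}.
\]
Then $\|w\|_2^2=2+(1+\sqrt m)^2/|S|\in[2,4]$. Also $\|u+u'\|_\infty=1$, $\langle u,w\rangle\ge0$ and $\langle u',w\rangle\ge\sqrt m$. Set
\[
\omega=\frac{20\epsilon}{\sqrt m},\qquad p^\circ=U+\frac{\beta w}{\|w\|_2},\qquad p^\bullet=p^\circ+\frac{\alpha(u+u')+(R-1)\tau\omega u}{1-R\tau}.
\]
For $c\le\frac1{800}$ we have $\omega\le\alpha/4\le\beta/4$.

We check that $p^\circ$, $p^\circ-\omega u$ and $p^\bullet$ are distributions. Each sums to $1$, is constant on $S$, and is positive on $\{2,\dots,m+1\}$. Each has first coordinate at least $\beta/2-\omega\ge\beta/4$. Under the first two, $S$ has mass at least $\frac12-\beta\sqrt{2m}\ge0.3$. Under $p^\bullet$, it has mass at least $0.3-5\alpha m\ge0.2$. Bounding the KL divergence by the $\chi^2$ divergence now gives
\[
D\le\frac{4\omega^2}{\beta}+\frac{\omega^2}{0.3}\lesssim\frac{\epsilon^2}{\beta\mu}.
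\]

The base rates are $r=p^\circ+\alpha(u+u')$. So $h_J$ has disclosure $\alpha$ and imbalance $\beta$, and therefore $\beta^*\le\beta$. For a successful filter $f$, put $\lambda=\lambda_0/(1-R\tau)\ge\lambda_0$. Its composition is
\[
p(f)=p^\circ+tu+\lambda\alpha u',\qquad t=\lambda\big(\alpha+(R-1)\tau\omega\big)-\lambda_1\omega .
\]
Since $r_1-p_1(f)=\alpha-t$, the budget forces $t\ge0$. Hence $\lambda_1\omega\le\frac32\lambda\alpha$. Also $\lambda_0\omega\le\lambda\alpha$, so $\lambda\alpha\ge\frac25(\lambda_0+\lambda_1)\omega$. Projecting onto $w/\|w\|_2$ gives
\[
\imb(f)\ \ge\ \beta+\tfrac12\lambda\alpha\sqrt m\ \ge\ \beta+4(\lambda_0+\lambda_1)\epsilon .
\]
So $\lambda_0+\lambda_1\le\frac14$, and $f$ finds $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $x$ be uniform on a finite set $\X$. All $o(1)$ terms refer to $|\X|\to\infty$ with $n$ and $\ell$ fixed. Let $R=5\ell+1$. Draw independent uniformly random functions $\sigma,h_1,h_3,\dots,h_R:\X\to\{0,1\}$, and set $h_2=h_1\oplus\sigma$. Let $z=1$ when $\sigma(x)=0$, and let $z$ be uniform on $\{1,2\}$ when $\sigma(x)=1$. For $I\subseteq[R]$, let $\Hs_I$ consist of the constants and of $h_i$ and $1-h_i$ for $i\in I$. Take $\Hs=\Hs_{[R]}$. All oracles break ties by one fixed order on $\{0,1\}^\X$.

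The tree that splits on $h_1$ and then on $h_2$ has rows $(1,0)$ and $(\frac12,\frac12)$. With probability $1-o(1)$, its leaves have mass $\frac14+o(1)$ and $r=(\frac34,\frac14)+o(1)$. In that case (a) holds.

Let $\mathrm{run}(I)$ be the learner's execution with the oracle for $\Hs_I$. All runs share the same sample and the same coins. Say that an answer in $\mathrm{run}(I)$ \emph{exposes} $i\in I$ if it does not belong to $\Hs_{I\setminus\{i\}}$. Each answer exposes at most one index.

Let $I_0=\{3,\dots,R\}$ and $a\in\{1,2\}$. Given $\sigma$, the sample and the coins, the $5\ell$ functions indexed by $I_0\cup\{a\}$ are independent and uniform. By symmetry, $\mathrm{run}(I_0\cup\{a\})$ exposes $a$ with probability at most $\frac15$. If it does not, then it coincides with $\mathrm{run}(I_0)$. If this happens for both values of $a$, then every answer in $\mathrm{run}(I_0)$ is also the preferred answer in $\Hs$. So $\mathrm{run}([R])=\mathrm{run}(I_0)$ with probability at least $\frac35$.

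The output $f$ of $\mathrm{run}(I_0)$ is determined by the sample, the coins and $h_3,\dots,h_R$. Given these, the values of $\sigma$ off the $n$ sampled points are independent fair bits. By Chebyshev's inequality, $\E_x[f(x)\sigma(x)]=y(f)/2+o(1)$ with probability $1-o(1)$. If $y(f)\ge\frac1{10}$, this gives $p_2(f)=\frac14+o(1)$, and so $\imb(f)=\sqrt2/4+o(1)>\frac13$.

Thus with probability at least $\frac35-o(1)$, the instance satisfies (a) and the learner's filter is as in (b). For large $\X$, averaging gives a fixed instance for which both (a) and (b) hold.
\end{proof}

\end{document}
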